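# A Short Analysis of Accelerated Gradient-Free Methods for Escaping Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Zhang & Gu (2023) states that zeroth-order perturbed accelerated gradient descent reaches an $\epsilon$-approximate second-order stationary point in $\tilde{\mathcal O}(\epsilon^{-7/4})$ iterations and $\tilde{\mathcal O}(d\epsilon^{-7/4})$ function queries. Its proof splits the spectrum of the Hessian and estimates powers of $2\times2$ matrices in several regimes. We replace that analysis by one energy inequality, which holds for indefinite Hessians and is proved by completing squares. With one choice of weight it handles large gradients, and with another it handles saddle points. The proof is self-contained and lowers the logarithmic factor from the sixth power to the fourth. The same inequality gives the single-logarithm bound for the variant with negative curvature finding. We also show that the curvature test of the original algorithm needs a cap on its smoothing parameter, which costs no extra queries.

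## 1 Introduction

Many learning problems require minimizing a non-convex loss that can be evaluated but not differentiated. We consider

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

where $f$ has Lipschitz gradient and Hessian and only its values are available. A point with small gradient may be a saddle, so the goal is an approximate second-order stationary point (SOSP).

With exact gradients, Jin et al. (2018) proved that Nesterov's accelerated gradient descent (AGD), combined with random perturbations and negative curvature exploitation (NCE), finds such a point in $\tilde{\mathcal O}(\epsilon^{-7/4})$ iterations. Zhang & Li (2021) reduced the logarithmic factor by a search for negative curvature, building on Xu et al. (2018) and Allen-Zhu & Li (2018). Zhang & Gu (2023) carried both methods over to finite differences. Their analysis imports eight lemmas on $2\times2$ matrices and scalar recurrences, and tracks the estimation error through each spectral subspace.

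Simpler analyses exist for related algorithms. Li & Lin (2022) use restarts and bound the gradient at an average of the iterates. For escaping saddle points, and for the gradient at an actual iterate, they return to the technique of Jin et al. (2018). Marumo & Takeda (2022) and Ushiyama & Sato (2026) avoid diagonalizing the Hessian, but their guarantees are first-order and again concern averages. We know of no earlier proof of the second-order guarantee for perturbed AGD that avoids the spectral analysis.

Table 1: Analyses giving $\epsilon^{-7/4}$ iterations, up to the stated factor.

| Reference | Oracle | Guarantee | Factor | Main technique |
|---|---|---|---|---|
| Jin et al. (2018) | gradients | SOSP at an iterate | $\log^6$ | spectral splitting, matrix powers |
| Li & Lin (2022) | gradients | SOSP at an average | $\log^6$ | restarts, escape as in Jin et al. |
| Zhang & Gu (2023), Thm. 1 | values | SOSP at an iterate | $\log^6$ | spectral splitting, matrix powers |
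| Zhang & Gu (2023), Thm. 2 | values | SOSP at an iterate | $\log$ | the same, and a power method |
| **Theorem 1** | values | SOSP at an iterate | $\log^4$ | Lemma 3 |
| **Theorem 2** | values | SOSP at an iterate | $\log$ | Lemma 3 |

**Contributions**

- We prove one weighted energy inequality for the difference of two AGD trajectories (Lemma 3). Both the large-gradient lemma and the negative-curvature lemma follow from it.
- We use the fact that the error of the central difference is a Lipschitz function with a small constant (Lemma 2). It then merges with the Taylor error and needs no separate tracking.
- We deduce the main theorem of Zhang & Gu (2023) with a better logarithmic factor and a larger admissible smoothing parameter, and then their second theorem. Remarks 1 and 2 list every difference from the printed statements.

The Hamiltonian, its descent lemma and the "improve or localize" principle are due to Jin et al. (2018). The coupling of two perturbations is due to Jin et al. (2017). Lemma 3 adapts two standard devices: multiplication by a centered difference, from the energy method for difference schemes (Richtmyer & Morton, 1967), and geometric weights, as in Lessard et al. (2016). Everything we use from these sources is proved below.

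## 2 Preliminaries

### 2.1 Notations

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\mathbb B(r)$ is the ball of radius $r$ about the origin. Throughout, $c$ is a sufficiently large absolute constant. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$ that does not depend on $c$. Constants in $\mathcal O(\cdot)$ may depend on $c$.

### 2.2 Definitions

**Definition 1.** A twice differentiable $f$ is *$\ell$-smooth* if $\nabla f$ is $\ell$-Lipschitz, and *$\rho$-Hessian Lipschitz* if $\nabla^2f$ is $\rho$-Lipschitz.

**Definition 2.** A point $x$ is an *$\epsilon$-approximate SOSP* if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$.

We always assume that $f$ has both properties of Definition 1, and that

$$0<\epsilon\le\ell^2/\rho,\qquad 0<\delta<1,\qquad \Delta_f\ge\max\Big\{f(x_0)-\inf f,\ \sqrt{\epsilon^3/\rho}\Big\}. \tag{2}$$

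Both algorithms use the parameters

$$\kappa=\frac{\ell}{\sqrt{\rho\epsilon}},\quad \eta=\frac1{4\ell},\quad\theta=\frac1{4\sqrt\kappa},\quad\beta=1-\theta,\quad\gamma=\frac{\theta^2}{\eta},\quad s=\frac{\gamma}{4\rho}.$$

Put $b=4\ell/\rho$. Replace $f(x)$ by $f(bx)/(4\ell b^2)$, $\epsilon$ by $\epsilon/(4\ell b)$ and $\Delta_f$ by $\Delta_f/(4\ell b^2)$, and divide all lengths by $b$. This change of units preserves the algorithms and theorems below, and it gives

$$\eta=\rho=1,\quad \ell=\tfrac14,\quad\theta\le\tfrac14,\quad\epsilon=16\theta^4,\quad\sqrt{\rho\epsilon}=4\theta^2,\quad\gamma=\theta^2,\quad s=\theta^2/4. \tag{3}$$

The quantity $\Delta_f\ell^{1/2}\rho^{1/4}\epsilon^{-7/4}$ becomes $\Delta_f/(256\theta^7)$. **All lemmas and proofs use the units (3).** Algorithms and theorems are stated in the original units.

### 2.3 Zeroth-Order Gradient Estimator

For a smoothing parameter $\mu>0$ and the standard basis $e_1,\dots,e_d$, let

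$$\hat\nabla f(x)=\sum_{i=1}^d\frac{f(x+\mu e_i)-f(x-\mu e_i)}{2\mu}\,e_i .$$

**Lemma 1.** *For every $x$, $\|\hat\nabla f(x)-\nabla f(x)\|\le\sqrt d\mu^2/6$.*

### 2.4 Zeroth-Order Hessian-Vector Product Estimator

A difference of two estimates approximates a Hessian-vector product. Applying Lemma 1 twice would leave an additive error. The following bound has only a relative error.

**Lemma 2.** *If $y$ and $y'$ lie within distance $R$ of $p$, then*

$$\|\hat\nabla f(y)-\hat\nabla f(y')-\nabla^2f(p)(y-y')\|\le(R+\sqrt d\mu)\|y-y'\|.$$

### 2.5 Hamiltonian

Progress at position $x_t$ with momentum $v_t$ is measured by the Hamiltonian of Jin et al. (2018),

$$E_t=f(x_t)+\frac1{2\eta}\|v_t\|^2 .$$

We also need an energy for the difference $w_t$ of two AGD trajectories. By Lemma 2, such a difference satisfies

$$w_t=(I-H)\big((1+\beta)w_{t-1}-\beta w_{t-2}\big)+h_t,\qquad 1\le t\le n, \tag{4}$$

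where $H$ is the Hessian at a nearby point and $h_t$ is a small error.

**Lemma 3 (Weighted energy).** *Let (4) hold with $H$ symmetric and $\|H\|\le\frac14$. For $\sigma\in[-\theta/4,\theta]$ put*

$$q=1+\sigma,\qquad z_t=q^{-t}w_t,\qquad M=q^2\big((I-H)^{-1}-I\big)+\sigma(\sigma+\theta)I .$$

*Then $\|M\|\le1$, $M\succeq q^2H+\sigma(\sigma+\theta)I$, and*

$$\begin{aligned}&\langle z_n,Mz_n\rangle+\frac14\|z_n-z_{n-1}\|^2+\frac\theta8\sum_{t=2}^n\|z_t-z_{t-2}\|^2\\&\qquad\le\langle z_0,Mz_1\rangle+\|z_0-z_{-1}\|^2+\frac9\theta\sum_{t=1}^nq^{-2t}\|h_t\|^2 .\end{aligned} \tag{5}$$

## 3 Algorithm Description

### 3.1 Zeroth-Order Perturbed Accelerated Gradient Descent

We restate the method of Zhang & Gu (2023), keeping their line numbers. Its curvature test is

$$v_t\ne0\quad\text{and}\quad f(x_t)\le f(y_t)+\langle\hat\nabla f(y_t),x_t-y_t\rangle-\frac\gamma2\|x_t-y_t\|^2 . \tag{6}$$

**Algorithm 1** Zeroth-order perturbed AGD

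1. $v_0\leftarrow0$, $t_{\rm perturb}\leftarrow0$
2. **for** $t=0,1,\dots$ **do**
3. &emsp;**if** $\|\hat\nabla f(x_t)\|\le\frac34\epsilon$ and $t-t_{\rm perturb}>\mathscr T$ **then**
4. &emsp;&emsp;$x_t\leftarrow x_t+\xi_t$ with $\xi_t\sim{\rm Unif}(\mathbb B(r))$, and $t_{\rm perturb}\leftarrow t$
5. &emsp;$y_t\leftarrow x_t+\beta v_t$
6. &emsp;$x_{t+1}\leftarrow y_t-\eta\hat\nabla f(y_t)$
7. &emsp;$v_{t+1}\leftarrow x_{t+1}-x_t$
8. &emsp;**if** (6) holds **then**
9. &emsp;&emsp;$(x_{t+1},v_{t+1})\leftarrow{\rm NCE}(x_t,v_t)$

**Algorithm 2** ${\rm NCE}(x,v)$ (Jin et al., 2018). If $\|v\|\ge s$, return $(x,0)$. Otherwise return $(x',0)$, where $x'$ is whichever of $x\pm sv/\|v\|$ has the smaller value of $f$.

Choose

$$\chi\ge\max\Big\{1,\ \frac13\log\frac{d\ell\Delta_f}{\epsilon^2\delta}\Big\},\qquad\mathscr T=\sqrt\kappa\,\chi c,\qquad r=\eta\epsilon\chi^{-5}c^{-8}. \tag{7}$$

As in the original, Lines 3, 6 and 8 have their own smoothing parameters. We write $\mu$ for that of Line 6, and for the other two we take

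$$\mu_3\le\Big(\frac{3\epsilon}{2\rho\sqrt d}\Big)^{1/2},\qquad \mu_8=\min\Big\{\bar\mu,\ \Big(\frac{\gamma\|x_t-y_t\|}{\rho\sqrt d}\Big)^{1/2}\Big\}, \tag{8}$$

where $\bar\mu>0$ is arbitrary. By Lemma 1, the estimate in Line 3 errs by at most $\epsilon/4$, and the one in Line 6 by at most $\nu:=\sqrt d\mu^2/6$.

**Lemma 4 (Descent).** *Let $x_t$ be the position after any perturbation. If (6) holds, then $E_{t+1}\le E_t-\theta^6/96$. Otherwise*

$$E_{t+1}\le E_t-\frac\theta2\|v_t\|^2+\frac{2\nu^2}\theta,$$

*and $\langle v_t,\nabla^2f(p)v_t\rangle\ge-2\theta^2\|v_t\|^2$ for some $p$ on the segment $[x_t,y_t]$.*

A *window* is a run of $T$ consecutive iterations with no perturbation, except possibly at the start of the first. It is *$V$-quiet* if it contains no call to NCE and $\sum\|v_t\|^2\le V$ over its iterations. By Lemma 4, only quiet windows can fail to make progress.

**Lemma 5 (Large gradient).** *Suppose that $\theta T\ge12\log(1/\theta)$, $V\le\theta^5/c$ and $\sqrt d\mu\le\theta^2/c$. Then every $V$-quiet window contains an iterate, other than its first, with $\|\nabla f(x_t)\|\le\epsilon/2$.*

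For Algorithm 1 we set, in the units (3),

$$T=\lfloor\mathscr T\rfloor+1,\quad S=\frac{\theta}{cT},\quad V=\frac{S^2}T,\quad\mathscr E=\frac{\theta V}2,\quad K=\Big\lfloor\frac{2\Delta_f}{\mathscr E}\Big\rfloor+1. \tag{9}$$

**Lemma 6 (Negative curvature).** *Suppose that $\sqrt d\mu\le S$ and that a perturbation is added at a point $\tilde x$ with $\lambda_{\min}(\nabla^2f(\tilde x))\le-4\theta^2$. Conditionally on the past, the window starting there is $V$-quiet with probability at most $\delta/(3K)$.*

These lemmas give the main result.

**Theorem 1.** *Let $f$ be $\ell$-smooth and $\rho$-Hessian Lipschitz, and assume (2). Run Algorithm 1 with (7), (8) and $\mu\le\frac1{2c^2\chi}\sqrt{\epsilon/(\rho d)}$. With probability at least $1-\delta$, one of the iterates $x_t$ examined in Line 3 is an $\epsilon$-approximate SOSP within*

$$\mathcal O\Big(\frac{\Delta_f\ell^{1/2}\rho^{1/4}}{\epsilon^{7/4}}\chi^4\Big)\ \text{iterations and}\ \ \mathcal O\Big(\frac{d\Delta_f\ell^{1/2}\rho^{1/4}}{\epsilon^{7/4}}\chi^4\Big)\ \text{function queries.}$$

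**Proof outline.** Appendices A and B prove Lemmas 1–4. For Lemma 5 we apply (5) with $\sigma<0$ to a trajectory and its own time shift, whose difference is the momentum. For Lemma 6 we apply (5) with $\sigma>0$ to two perturbations of one point. Both arguments and the final count are in Appendix C.

**Remark 1.** Theorem 1 of Zhang & Gu (2023) has $\chi^6$ in place of $\chi^4$, and uses the smaller $\mu=\tilde{\mathcal O}(\epsilon^{13/8}/d^{1/2})$. We have made three corrections to its printed form.

- *The curvature test.* Without the clause $v_t\ne0$, NCE divides by zero at $t=0$. The cap in (8) respects their requirement $\mu_8=\tilde{\mathcal O}(\epsilon^{1/2}/d^{1/4})$, since $\bar\mu$ can be their value. If all smoothing parameters are constant, however small, the algorithm can cycle forever (Appendix E).
- *The bound $\Delta_f$.* Some lower bound such as (2) is needed. For $f(x)=\ell x^2/2$, $x_0=2\epsilon/\ell$ and $\Delta_f=f(x_0)$, the printed iteration bound tends to zero with $\epsilon$, although $|f'(x_0)|>\epsilon$.
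- *The logarithm.* Their choice $\chi=\max\{1,\log\frac{d\ell\Delta_f}{\rho\epsilon\delta}\}$ depends on the unit of length, and rescaling $x$ makes it equal to $1$ for any $d$ and $\delta$. Condition (7) is scale-free. Their $\chi$ satisfies it whenever $\epsilon\le(d\ell\Delta_f/\delta)^2/\rho^3$.

For a fixed problem, the last two conditions hold automatically once $\epsilon$ is small.

### 3.2 Zeroth-Order Perturbed Accelerated Gradient Descent with Accelerated Negative Curvature Finding

The second method of Zhang & Gu (2023) follows each perturbation with a search for negative curvature. We write the search as an inner loop.

**Algorithm 3** Start from $(x,v)=(x_0,0)$ and repeat the following.

1. If $\|\hat\nabla f(x)\|\le\frac34\epsilon$, perform a *search* at $\tilde x=x$:
   - Draw $\xi\sim{\rm Unif}(\mathbb B(r'))$ and set $w=u=\xi$.
   - Repeat $\mathscr T'$ times: compute $w^+=u-\eta(\hat\nabla f(\tilde x+u)-\hat\nabla f(\tilde x))$, set $(w,u)\leftarrow(w^+,\,w^++\beta(w^+-w))$, and, if $u\ne0$, multiply both $w$ and $u$ by $r'/\|u\|$.
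   - Let $\hat e=w/\|w\|$ (any unit vector if $w=0$). Move $x$ to the better of $\tilde x\pm\frac14\sqrt{\epsilon/\rho}\,\hat e$ and set $v=0$.
2. Take one AGD step (Lines 5–7 of Algorithm 1).
3. If (6) holds at the new state, with $y=x+\beta v$, set $(x,v)\leftarrow{\rm NCE}(x,v)$.

The two tests use (8), and all other estimates use $\mu$. Choose

$$L=\log\frac{c\,\ell\sqrt d\Delta_f}{\delta\epsilon^2},\qquad\mathscr T'=\lceil32\sqrt\kappa L\rceil,\qquad 0<r',\ \sqrt d\mu\le\frac1{cL}\sqrt{\frac\epsilon\rho}. \tag{10}$$

**Lemma 7.** *If $\lambda_{\min}(\nabla^2f(\tilde x))\le-4\theta^2$, then a search at $\tilde x$ gives $\langle\hat e,\nabla^2f(\tilde x)\hat e\rangle\le-\theta^2$ with probability at least $1-\delta\theta^6/(6\Delta_f)$.*

**Theorem 2.** *Let $f$ be $\ell$-smooth and $\rho$-Hessian Lipschitz, and assume (2). With probability at least $1-\delta$, Algorithm 3 with (8) and (10) visits an $\epsilon$-approximate SOSP within $\mathcal O(\Delta_f\ell^{1/2}\rho^{1/4}\epsilon^{-7/4}L)$ iterations, inner ones included. Each iteration makes $\mathcal O(d)$ function queries.*

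**Remark 2.** We rescale $w$ and $u$ by a common factor, as the proof of Lemma 26 of Zhang & Gu (2023) does; their pseudocode prints two different factors. Their $\mathscr T'$ is that of (10), before rounding, with $384$ in place of $c$. Their $r'$ and $\mu$ satisfy (10) for small $\epsilon$. The first two corrections of Remark 1 apply here too.

## 4 Conclusion

The large-gradient and negative-curvature estimates for perturbed AGD are two cases of one energy inequality. Since finite differences add only a relative error to it, the zeroth-order analysis is essentially the same as the first-order one. We do not know the optimal logarithmic factor for Algorithm 1.

# Appendix

## A Auxiliary Lemmas

**Proof of Lemma 1.** Expand $f(x\pm\mu e_i)$ to second order. Each remainder is at most $\mu^3/6$ and the quadratic terms cancel, so each coordinate errs by at most $\mu^2/6$. ∎

**Proof of Lemma 2.** Let $u=y-y'$ and $\varphi(x)=f(x+u)-f(x)$, so that $\hat\nabla f(y)-\hat\nabla f(y')=\hat\nabla\varphi(y')$. Since $\|\nabla^2\varphi\|\le\|u\|$ everywhere, each coordinate of $\hat\nabla\varphi-\nabla\varphi$ has absolute value at most $\mu\|u\|/2$. Finally, $\nabla\varphi(y')=\int_0^1\nabla^2f(y'+\tau u)u\,d\tau$ is within $R\|u\|$ of $\nabla^2f(p)u$. ∎

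**Proof of Lemma 3.** For $|\lambda|\le\frac14$, the number $\frac{\lambda}{1-\lambda}$ is at least $\lambda$ and has absolute value at most $\frac13$. This gives the two claims about $M$. Put

$$a_t=z_t-z_{t-1},\qquad b_t=z_t-z_{t-2},\qquad k=\tfrac12(1+\beta)q,\qquad \bar h_t=q^{2-t}(I-H)^{-1}h_t .$$

Then $k-\beta=\frac\theta2+\sigma(1-\frac\theta2)\ge\frac\theta4$ and $q^2-2k+\beta=\sigma(\sigma+\theta)$. Multiplying (4) by $q^{2-t}(I-H)^{-1}$ gives

$$Mz_t=-2ka_t+\beta b_t+\bar h_t. \tag{11}$$

Define

$$\Phi_t=\langle z_{t-1},Mz_t\rangle-k\|a_t\|^2+\tfrac\beta2\|b_t\|^2 .$$

By symmetry of $M$, the first term changes by $\langle Mz_t,b_{t+1}\rangle$ from $t$ to $t+1$. Also $\|a_{t+1}\|^2-\|a_t\|^2=\|b_{t+1}\|^2-2\langle a_t,b_{t+1}\rangle$. Hence, by (11),

$$\begin{aligned}\Phi_{t+1}-\Phi_t&=-(k-\beta)\|b_{t+1}\|^2-\tfrac\beta2\|b_{t+1}-b_t\|^2+\langle\bar h_t,b_{t+1}\rangle\\&\le-\tfrac\theta8\|b_{t+1}\|^2+\tfrac2\theta\|\bar h_t\|^2 .\end{aligned}$$

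At the left end, $b_1=a_1+a_0$ and $k\ge\beta$ give $\Phi_1\le\langle z_0,Mz_1\rangle+\|a_0\|^2$. At the right end, substitute $z_{n-1}=z_n-a_n$ and use (11) and $k-\frac\beta2\ge\frac38$:

$$\begin{aligned}\Phi_n&=\langle z_n,Mz_n\rangle+(k-\tfrac\beta2)\|a_n\|^2+\tfrac\beta2\|b_n-a_n\|^2-\langle\bar h_n,a_n\rangle\\&\ge\langle z_n,Mz_n\rangle+\tfrac14\|a_n\|^2-2\|\bar h_n\|^2 .\end{aligned}$$

Summing the increments and using $\|\bar h_t\|\le\frac{25}{12}q^{-t}\|h_t\|$ proves (5). ∎

The next lemma specializes (5) to positive $\sigma$. Part (b) is needed only for Theorem 2.

**Lemma 8.** *Let (4) hold with $H$ symmetric, $\|H\|\le\frac14$, $w_{-1}=w_0$, $n\ge4/\theta$ and $\|h_t\|\le\frac{\theta}{17n}\max_{j<t}\|w_j\|$.*

*(a) If $Hw_0=\lambda w_0$ with $\lambda\le-4\theta^2$, then $\|w_n\|\ge\frac\theta2(1+\theta)^n\|w_0\|$.*

*(b) If $\langle w_n,Hw_n\rangle\ge-\theta^2\|w_n\|^2$, then $\|w_n\|\le5n(1+\frac45\theta)^n\|w_0\|$.*

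*Proof.* Take $\sigma\in[0,\theta]$ and let $Z=\max_{0\le t\le n}\|z_t\|$. The last term of (5) is at most $9\theta Z^2/(289n)\le\theta Z^2/(32n)$. We have $\|h_1\|\le\theta^2\|w_0\|$, so $\|z_1\|\le2\|w_0\|$. Telescoping in steps of two and applying Cauchy–Schwarz gives

$$Z^2\le8\|w_0\|^2+2n\sum_{t=2}^n\|z_t-z_{t-2}\|^2 .$$

Since $\|z_0-z_{-1}\|\le\theta\|w_0\|$ and $\theta/(2n)\le\theta^2/8$, inequality (5) yields

$$\langle z_n,Mz_n\rangle+\frac{\theta Z^2}{32n}\le\langle z_0,Mz_1\rangle+\frac98\theta^2\|w_0\|^2. \tag{12}$$

(a) Take $\sigma=\theta$. As $q^2\ge1+4\theta^2$, the eigenvalue of $M$ on $w_0$ is $q^2\frac\lambda{1-\lambda}+2\theta^2\le-2\theta^2$. Moreover $\langle z_0,z_1\rangle\ge q^{-1}(1-\lambda-\theta^2)\|w_0\|^2\ge\frac45\|w_0\|^2$. So the right side of (12) is at most $-\frac14\theta^2\|w_0\|^2$, while the left side is at least $-\|z_n\|^2$.

(b) Take $\sigma=\frac45\theta$. Then $\sigma(\sigma+\theta)=\frac{36}{25}\theta^2\ge q^2\theta^2$, so $\langle z_n,Mz_n\rangle\ge0$. The right side of (12) is at most $3\|w_0\|^2$. Hence $Z^2\le96n\theta^{-1}\|w_0\|^2\le24n^2\|w_0\|^2$. ∎

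**Lemma 9.** *If a Borel set $X\subset\mathbb B(r)$ meets every line parallel to a fixed direction in a set of diameter at most $D$, then a uniform point of $\mathbb B(r)$ lies in $X$ with probability at most $D\sqrt d/r$.*

*Proof.* Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$. By Fubini's theorem, $X$ has volume at most $D\omega_{d-1}r^{d-1}$, and $\omega_{d-1}/\omega_d\le\sqrt d$. ∎

## B Proof of the Hamiltonian Lemma

**Proof of Lemma 4.** Drop the index $t$. If $v\neq0$, let $e=v/\|v\|$. By Taylor's theorem, for some $p\in[x,y]$,

$$f(x)=f(y)+\langle\nabla f(y),x-y\rangle+\tfrac\lambda2\|x-y\|^2,\qquad\lambda=\langle e,\nabla^2f(p)e\rangle .$$

By (8), the estimate in (6) errs by at most $\theta^2\|x-y\|/6$. Therefore $\lambda\le-\frac23\theta^2$ if (6) holds, and $\lambda\ge-\frac43\theta^2$ if it fails. If $v=0$, take $p=x$ and $\lambda=0$. This proves the last claim.

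Suppose that (6) holds. If $\|v\|\ge s$, resetting the momentum lowers $E$ by at least $s^2/2\ge\theta^6/96$. Otherwise $\|p-x\|\le s$, and

$$\min_\pm f(x\pm se)\le f(x)+\tfrac12(\lambda+s)s^2+\tfrac16s^3\le f(x)-\theta^6/96 .$$

Suppose that (6) fails, and let $g$ be the estimate in Line 6. Smoothness, the Taylor formula above and the update rule give, respectively,

$$\begin{aligned}f(x_{t+1})&\le f(y)-\tfrac78\|g\|^2+\nu\|g\|\le f(y)-\tfrac12\|g\|^2+\nu^2,\\ f(y)&\le f(x)+\beta\langle g,v\rangle+\nu\|v\|+\tfrac23\theta^2\|v\|^2,\\ \tfrac12\|v_{t+1}\|^2&=\tfrac12\beta^2\|v\|^2-\beta\langle g,v\rangle+\tfrac12\|g\|^2 .\end{aligned}$$

Their sum is $E_{t+1}\le E_t-(\theta-\frac76\theta^2)\|v\|^2+\nu\|v\|+\nu^2$. Now use $\nu\|v\|\le\frac\theta5\|v\|^2+\frac{5\nu^2}{4\theta}$ and $\theta\le\frac14$. ∎

## C Proof of Main Results of Algorithm 1

### C.1 Large Gradient

**Proof of Lemma 5.** Number the iterations of the window $-1,\dots,T-2$. Choose $n\in[T/2,T-2]$ with $\|v_n\|^2\lesssim V/T\le\theta V$. Let $H=\nabla^2f(p)$, where $p\in[x_n,y_n]$ is the point supplied by Lemma 4.

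Since $y_{t-1}-y_{t-2}=(1+\beta)v_{t-1}-\beta v_{t-2}$, subtracting consecutive updates shows that $w_t=v_t$ satisfies (4). By Cauchy–Schwarz, the distances of $y_{t-1}$ and $y_{t-2}$ from $p$ are $\lesssim\sqrt{(n-t+1)V}$. Lemma 2 then gives

$$\|h_t\|^2\lesssim\big((n-t+1)V+\theta^4\big)\big(\|v_{t-1}\|^2+\|v_{t-2}\|^2\big).$$

Apply (5) with $\sigma=-\theta/4$ and multiply it by $q^{2n}$. There are three contributions to bound.

- The initial terms are $\lesssim q^{2n}V\le e^{-\theta T/4}V\le\theta^3V$.
- Since $(j+1)q^{2j}\lesssim1/\theta$ for $j\ge0$, the error term is $\lesssim\theta^{-1}(V/\theta+\theta^4)V\lesssim\theta^3V$.
- By the choice of $p$ and $n$, we have $-\langle v_n,Mv_n\rangle\le3\theta^2\|v_n\|^2\lesssim\theta^3V$.

It follows that $\|v_n-qv_{n-1}\|^2\lesssim\theta^3V$. The estimate used at iteration $n-1$ is

$$g=\beta v_{n-1}-v_n=-\tfrac\beta q(v_n-qv_{n-1})-\big(1-\tfrac\beta q\big)v_n,$$

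and $0\le1-\beta/q\le\theta$. Hence $\|g\|^2\lesssim\theta^3V\le\theta^8/c$. Finally $x_n=y_{n-1}-g$ and $\nu\le\theta^4/c^2$, so for large $c$,

$$\|\nabla f(x_n)\|\le\tfrac54\|g\|+\nu\le8\theta^4=\epsilon/2 .\qquad∎$$

### C.2 Negative Curvature

We first record the sizes of the parameters. By (2) and (7), $d\Delta_f/(\delta\theta^8)\lesssim e^{3\chi}$ and $\theta^{-2}\le16e^{3\chi}$. By (7) and (9),

$$\frac{c\chi}4\le\theta T\le\frac{c\chi}2,\qquad r\le\frac{\theta^2}{c^8\chi^5}\le\frac{2\theta^2}{c^2\chi}\le S\le\frac{\theta^2}c,\qquad\frac{4\theta^6}{c^5\chi^3}\le\mathscr E\le\frac{\theta^6}{2c},\qquad K\lesssim\frac{c^5\chi^3\Delta_f}{\theta^6}. \tag{13}$$

**Proof of Lemma 6.** Let $H=\nabla^2f(\tilde x)$, and number the window $0,\dots,n$ with $n=T-1$. Suppose that two perturbations $\xi,\xi'$ both give quiet windows, and that $\xi-\xi'$ is parallel to a fixed eigenvector for $\lambda_{\min}(H)$.

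By Cauchy–Schwarz, all points $x_t,y_t$ of both runs lie within $r+2\sqrt{TV}\le3S$ of $\tilde x$. The runs have the same initial momentum, so $w_t=x_t-x_t'$ satisfies (4) with $w_{-1}=w_0=\xi-\xi'$. Lemma 2 gives $\|h_t\|\le12S\max_{j<t}\|w_j\|$, and $12S\le\theta/(17n)$ for large $c$. By Lemma 8(a),

$$\tfrac\theta2(1+\theta)^n\|\xi-\xi'\|\le\|w_n\|\le6S .$$

Thus $\|\xi-\xi'\|\lesssim(1+\theta)^{-T}\le e^{-c\chi/8}$. By Lemma 9 and (13), the probability $P$ of a quiet window satisfies

$$\frac{3KP}\delta\lesssim\frac{K\sqrt d}{\delta r}e^{-c\chi/8}\lesssim c^{13}\chi^8e^{6\chi-c\chi/8}.$$

The right side tends to zero as $c\to\infty$, uniformly in $\chi\ge1$. ∎

### C.3 Proof of Theorem 1

The condition on $\mu$ reads $\sqrt d\mu\le2\theta^2/(c^2\chi)$, so by (13) Lemmas 5 and 6 both apply. Consider the first $3K$ perturbations. By Lemma 6 and a union bound, with probability at least $1-\delta$, none of those made at a point with $\lambda_{\min}(\nabla^2f)\le-4\theta^2$ starts a quiet window. Assume this event, and suppose that none of the first $3TK$ iterates is an $\epsilon$-approximate SOSP.

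Cut these iterations into $K$ blocks of length $3T$. Each block has at most three perturbations. It also contains a window that is not quiet:

- If a perturbation occurs in its first $2T$ iterations, it occurs at a point with $\|\nabla f\|\le\epsilon$, and hence with $\lambda_{\min}(\nabla^2f)<-4\theta^2$. The window starting there is not quiet.
- Otherwise the waiting condition of Line 3 holds throughout the middle third of the block. If that third were quiet, Lemma 5 would trigger a perturbation in it.

Over this window, the decreases in Lemma 4 add up to at least $\min\{\theta^6/96,\theta V/2\}=\mathscr E$. Each perturbation raises $E$ by at most $\epsilon r+r^2/8\le2\epsilon r\le8\mathscr E/c^3$. Since $\nu\le S^2/6$, the estimation errors in the block add at most $6T\nu^2/\theta\le\mathscr E/c^2$.

So each block lowers $E$ by at least $\mathscr E/2$. After $K$ blocks we would have $E<f(x_0)-\Delta_f\le\inf f$, which is impossible. Finally, $3TK\lesssim c^6\chi^4\Delta_f/\theta^7$, and an iteration makes at most $6d+4$ queries. ∎

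## D Proof of Main Results of Algorithm 3

In the units (3), the choices (10) read

$$n:=\mathscr T'=\lceil8L/\theta\rceil,\qquad r',\ \sqrt d\mu\le\frac{4\theta^2}{cL},\qquad e^L=\frac{c\sqrt d\Delta_f}{1024\,\delta\theta^8}\ge\frac c{16\theta^2}.$$

**Proof of Lemma 7.** Let $H=\nabla^2f(\tilde x)$, $\zeta=r'+\sqrt d\mu$ and

$$G(u)=Hu-\hat\nabla f(\tilde x+u)+\hat\nabla f(\tilde x).$$

Then $G(0)=0$, and $G$ is $\zeta$-Lipschitz on $\mathbb B(r')$ by Lemma 2. Define $\tilde G(u)=\frac{\|u\|}{r'}G\big(\frac{r'u}{\|u\|}\big)$ and $\tilde G(0)=0$. This map is $3\zeta$-Lipschitz, because $\|u'\|\,\big\|\frac u{\|u\|}-\frac{u'}{\|u'\|}\big\|\le2\|u-u'\|$.

Let $w_t$ be the vector $w$ after $t$ passes, divided by the product of the scaling factors so far. It satisfies (4) with $w_{-1}=w_0=\xi$, $h_1=G(\xi)$, and $h_t=\tilde G((1+\beta)w_{t-1}-\beta w_{t-2})$ for $t\ge2$. Since $9\zeta\le\theta/(17n)$ for large $c$, Lemma 8 applies both to one run and to the difference of two runs.

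Call $\xi$ *bad* if $\langle w_n,Hw_n\rangle\ge-\theta^2\|w_n\|^2$. Every other $\xi$ gives the desired $\hat e$. Suppose that bad points $\xi,\xi'$ differ along a fixed eigenvector for $\lambda_{\min}(H)$. Part (a) for the difference and part (b) for each run give

$$\tfrac\theta2(1+\theta)^n\|\xi-\xi'\|\le\|w_n-w_n'\|\le10n\big(1+\tfrac45\theta\big)^nr' .$$

We have $(1+\theta)/(1+\frac45\theta)\ge1+\theta/6\ge e^{\theta/7}$. By Lemma 9,

$$\Pr(\xi\text{ is bad})\lesssim\sqrt d\,\theta^{-2}Le^{-8L/7}\lesssim\sqrt d\,\theta^{-2}e^{-L}\lesssim\frac{\delta\theta^6}{c\Delta_f},$$

which proves the claim for large $c$. ∎

### D.1 Proof of Theorem 2

Count each AGD step, each NCE call and each pass of a search as one iteration. Every AGD step starts from a state where (6) fails, so Lemma 4 applies to all iterations outside the searches.

Cut the run into stages. A stage ends when a search is completed, or when $n$ iterations have passed without one starting. It has at most $2n$ iterations, and its estimation errors raise $E$ by at most $2n\nu^2/\theta\lesssim\theta^6/c^4$.

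A stage without a search is a window with $\theta n\ge8L\ge12\log(1/\theta)$. It is not $(\theta^5/c)$-quiet, since Lemma 5 would then trigger a search. By Lemma 4 it lowers $E$ by at least $\theta^6/(4c)$.

Call a search *successful* if $\langle\hat e,\nabla^2f(\tilde x)\hat e\rangle\le-\theta^2$. In that case

$$\min_\pm f(\tilde x\pm\theta^2\hat e)\le f(\tilde x)-\tfrac12\theta^6+\tfrac16\theta^6 .$$

The momentum is also reset, so the stage lowers $E$ by at least $\theta^6/4$. Hence at most $4\Delta_f/\theta^6$ searches precede the first unsuccessful one.

Apply Lemma 7 and a union bound to the first $\lfloor4\Delta_f/\theta^6\rfloor+1\le6\Delta_f/\theta^6$ searches. With probability at least $1-\delta$, the first unsuccessful search starts at a point with $\lambda_{\min}(\nabla^2f)>-4\theta^2$. That point also has $\|\nabla f\|\le\epsilon$, so it is an $\epsilon$-approximate SOSP. At most $4c\Delta_f/\theta^6$ stages precede it, so the number of iterations is $\lesssim cL\Delta_f/\theta^7$. ∎

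## E Why the Smoothing Parameter in the Curvature Test Is Capped

This appendix justifies the first item of Remark 1 and is not used in the proofs above.

**Proposition 1.** *Let $d=1$, use the units (3), and let $\theta$ be small enough. For any constants $\mu_3,\mu,\mu_8>0$ there are $x_0$ and a $\frac14$-smooth, $1$-Hessian Lipschitz $f$ with $f(x_0)-\inf f\le1$ on which Algorithm 1 is periodic and $|f'(x_t)|>\epsilon$ for all $t$.*

*Proof.* First run plain AGD from rest on $\lambda x^2/2$. At $\lambda_0=1-4\beta\cos^2(\pi/7)/(1+\beta)^2$, the recurrence (4) has characteristic roots of argument $\pm\pi/7$. Hence $v_1,\dots,v_6\ne0$ and $v_7=0$. As $\theta\to0$,

$$\lambda_0\to\sin^2(\pi/7)<\tfrac14,\qquad x_t/x_0\to\cos^t(\pi/7)\cos(t\pi/7)\ne0 .$$

So for small $\theta$ and $\lambda$ near $\lambda_0$, we have $x_7=-\alpha x_0$ with $\alpha>0$. Take $x_0=s/(1+\alpha)$. Then $|\lambda x_t|\gtrsim\theta^2$, so $|\lambda x_t|\ge2\epsilon$ for $0\le t\le7$.

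Now let $k=\pi/\mu$ and

$$f(x)=\tfrac\lambda2x^2+a\sin\big(k(x-y_7)\big).$$

The sine does not affect the estimate in Line 6. Fix $|a|>0$ small enough that the following hold for all $\lambda$ near $\lambda_0$: $f$ satisfies the stated bounds; $|f'(x_t)|$ and its estimate in Line 3 exceed $\epsilon$ for $t\le7$; the test (6) fails for $t\le6$; and $f(x_0)<f(x_7-s)$.

At $t=7$, with $u=x_7-y_7=-\beta v_7$, the inequality in (6) reads

$$\tfrac12(\lambda+\gamma)u^2+a\Big(\sin ku-\frac{\sin k\mu_8}{\mu_8}\,u\Big)\le0 .$$

The bracket vanishes at $u=0$, with derivative $k-\sin(k\mu_8)/\mu_8>0$. Since $v_7/x_0$ is a nonzero polynomial in $\lambda$, we can choose $\lambda$ near $\lambda_0$ so that $u$ is nonzero and arbitrarily small. Give $a$ the sign opposite to $u$. Then (6) holds, and NCE returns $(x_7+s,0)=(x_0,0)$, which is the initial state. ∎
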